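\documentclass[preprint,11pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newdefinition{rmk}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{Distributed on-line multidimensional scaling:\\ a corrected convergence theorem with an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Morral and Bianchi proposed a distributed version of Oja's algorithm for self-localization in sensor networks. Their main theorem asserts that, for bounded iterates and Robbins--Monro step sizes, each column of the iterate tends to a unit eigenvector of the similarity matrix. We show by a four-node example that this is false, and we prove a corrected theorem under the same assumptions. One independent scalar broadcast is added to each iteration, which removes a bias. Almost every bounded run then converges. After one orthogonal change of basis, each limiting column either is a unit eigenvector with positive eigenvalue or lies in the kernel, and each node recovers the corresponding eigenvalues from a local matrix average. The proof needs only Taylor's formula, the convergence of $L^2$-bounded martingales and a few matrix identities.
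\end{abstract}

\begin{keyword}
Oja's algorithm \sep Distributed stochastic approximation \sep Multidimensional scaling \sep Localization \sep Non-isolated equilibria
\end{keyword}

\end{frontmatter}

\section{Introduction}

The positions of the nodes of a sensor network are determined, up to an isometry, by the principal eigenvectors and eigenvalues of a similarity matrix $M$ formed from their squared distances. This is the basis of the multidimensional scaling mapping method (MDS-MAP). Morral and Bianchi~\cite{mb} designed a distributed on-line implementation, in which each node updates one row of a matrix $U_n$ by a randomized form of Oja's rule~\cite{oja}.

Their main result is Theorem~4 of~\cite{mb}.\footnote{All our comments concern the arXiv version of March 2015. We have not examined the journal text.} It assumes that $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$ for the step sizes $\gamma_n$, and that $U_n$ stays in a fixed compact set. It concludes that every column of $U_n$ tends to a unit eigenvector of $M$, and that the eigenvalue estimates of every node tend to the matching eigenvalues.

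\textbf{That statement is false}, so we cannot prove it as written. Proposition~\ref{prop:counter} gives a counterexample. There are three obstacles.
\begin{itemize}
\item The algorithm uses the same random broadcast twice in one product, which biases the update.
\item Oja's rule commutes with rotations of the columns, so it does not single out eigenvectors.
\item A column may tend to a vector of $\ker M$ whose norm is not one.
\end{itemize}
We remove the first obstacle by adding an independent broadcast, and we allow for the other two in the conclusion. The result is Theorem~\ref{thm:main}. It gives the almost sure (a.s.) convergence of the whole matrix $U_n$ on the event that the iterates are bounded, for all the step sizes above. It needs no assumption on the initial value or on the multiplicities of the eigenvalues.

The main difficulty is that the equilibria form continua, along which the iterates could wander forever. We overcome it by a polynomial change of variables that makes the drift quadratic in the mean field, and hence summable. The argument uses no limiting differential equation, no \L ojasiewicz inequality and no classification of the equilibria. It relies on no result of~\cite{mb}.

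Section~\ref{sec:fmw} sets up the model and reviews earlier work. Section~\ref{sec:algo} contains the algorithm, the counterexample and the corrected theorem, and Section~\ref{sec:concl} concludes. The convergence proof occupies the two appendices.

\section{The framework}
\label{sec:fmw}

\subsection{Network model}

There are $N$ nodes with positions $z_1,\dots,z_N\in\bR^p$, and $d_{i,j}=\|z_i-z_j\|$. We place the origin at their barycenter and let $Z$ be the $N\times p$ matrix with rows $z_i$. The similarity matrix is $M=ZZ^T$. As in~\cite{mb}, it is assumed to have rank $p$, so its eigenvalues are
\[
\lambda_1\ge\dots\ge\lambda_p>0=\lambda_{p+1}=\dots=\lambda_N .
\]
Set $a_i=\frac1N\sum_j d_{i,j}^2$ and $\delta=\frac1N\sum_i a_i$. Expanding the squares gives $a_i=\|z_i\|^2+\delta/2$, and therefore
\begin{equation}\label{eq:M}
M(i,j)=\tfrac12\big(a_i+a_j-d_{i,j}^2-\delta\big).
\end{equation}
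Matrices carry the Frobenius norm and inner product.

\subsection{Observation model}

At time $n$, node $i$ observes the $i$th row of a random matrix $S_n$ and forms $\overline S_n(i)=\frac1N\sum_jS_n(i,j)$. The matrices $S_n$ are i.i.d., with
\[
\E[S_n(i,j)]=d_{i,j}^2,\qquad \E\|S_n\|^2<\infty .
\]
This covers the model of~\cite{mb}. There, $S_n(i,j)$ equals $q_{ij}^{-1}$ times an unbiased log-normal estimate of $d_{i,j}^2$ with probability $q_{ij}>0$, and zero otherwise.

\subsection{Overview of some convergence techniques}

\textbf{Oja's flow: }The mean field of Oja's rule is
\[
h(U)=MU-UU^TMU,\qquad U\in\bR^{N\times p}.
\]
It is classical that this rule finds a subspace and not individual eigenvectors~\cite{oja}. Yan, Helmke and Moore~\cite{yhm} proved convergence of the flow $\dot U=h(U)$ by means of the Riccati equation for $UU^T$, which we also use. Chen, Hua and Yan~\cite{chy} treated singular matrices and rank-deficient initial values. Yoshizawa, Helmke and Starkov~\cite{yhs} found a quartic potential for the flow. Up to normalization, it is the first term of our Lyapunov function. The families of equilibria and their normal hyperbolicity are studied in~\cite{yoshizawa}.

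\textbf{Lyapunov methods: }Combining a Taylor expansion with martingale convergence is a standard technique~\cite{rs,bt}, and our Lemma~\ref{lem:chain} is an instance of it. A Lyapunov argument of this kind shows that $U_n$ approaches the \emph{set} of zeros of $h$. The proof in~\cite{mb} takes this route through a general theorem of Delyon. However, its function $e^{\|U\|^2}/(U^TMU)$ is a scalar only for $p=1$. Its last step also asserts that the columns of every zero of $h$ are unit eigenvectors, which is not so.

\textbf{Convergence to a single point: }For gradient-like recursions with non-isolated equilibria, the general results rest on the \L ojasiewicz inequality and restrict the step sizes. For $\gamma_n\propto n^{-a}$ and noise of order one, Tadi\'c~\cite{tadic} needs $a>3/4$, and Dereich and Kassing~\cite{dk} need $a>2/3$. Bena\"im~\cite{benaim} treats $a=1$ under a spectral condition, using a shadowing theorem as well. The closest work to ours is Section~5 of the arXiv version of~\cite{tadic}. It treats a related rule due to Yang, and notes that Oja's rule can be handled with additional technical work. The hypotheses of~\cite{mb} allow every $a\in(1/2,1]$.

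\textbf{Changes of variables: }The idea of cancelling the drift near a manifold of equilibria by a change of variables is found in Katzenberger~\cite{katz}, who uses the limit map of the flow near an attracting manifold. Our Proposition~\ref{prop:field}(ii) provides a polynomial substitute for that map. It is globally defined, so it handles stable and unstable equilibria together. To our knowledge, this construction is the new part of the proof.

\section{Distributed on-line MDS-MAP}
\label{sec:algo}

\subsection{Communication model}

Fix $q\in(0,1)$. We encode the broadcasts of~\cite{mb} by random weights.

\begin{definition}
An \emph{asynchronous transmission sequence} (ATS) is an i.i.d.\ sequence of broadcasts of the following kind. A sender $\iota_n$ is drawn uniformly among the nodes, and each other node hears it independently with probability $q$. The \emph{weights} of the ATS are $w_n(i,i)=1$ and, for $j\ne i$,
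\[
w_n(i,j)=\frac Nq\,\mathbf 1\{\iota_n=j\text{ and node }i\text{ hears it}\}.
\]
\end{definition}

All the weights are bounded and have mean one.

\subsection{Main algorithm}

Let $w_n,w_n',w_n''$ be the weights of three ATS. Node $i$ stores the $i$th row $U_n(i)$ of $U_n\in\bR^{N\times p}$ and a $p\times p$ matrix $L_n(i)$. At time $n$ it computes
\begin{align}
\delta_n(i)&=\frac1N\sum_j w_n''(i,j)\,\overline S_n(j),\label{eq:delta}\\
Y_n(i)&=\sum_j w_n(i,j)\,\widehat M_n(i,j)\,U_{n-1}(j),\label{eq:Y}\\
\Lambda_n(i)&=\sum_j w_n'(i,j)\,U_{n-1}(j)^TY_n(j),\label{eq:Lambda}
\end{align}
where $\widehat M_n(i,j)=\frac12\big(\overline S_n(i)+\overline S_n(j)-S_n(i,j)-\delta_n(i)\big)$. It then updates
\begin{align}
U_n(i)&=U_{n-1}(i)+\gamma_n\big(Y_n(i)-U_{n-1}(i)\Lambda_n(i)\big),\label{eq:U}\\
L_n(i)&=L_{n-1}(i)+\gamma_n\big(\Lambda_n(i)-L_{n-1}(i)\big).\label{eq:L}
\end{align}
The eigenvalue estimates of~\cite{mb} are the diagonal entries of $L_n(i)$. Storing the whole matrix costs no communication and does not affect $U_n$. As in the theorem of~\cite{mb}, no projection step is applied.

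The initial values and the sequences $(S_n)$, $(w_n)$, $(w_n')$ are mutually independent. We distinguish two versions.
\begin{itemize}
\item The \emph{original algorithm} of~\cite{mb} takes $w_n''=w_n$.
\item The \emph{corrected algorithm} takes $(w_n'')$ independent of everything else. This costs one more scalar broadcast per iteration.
\end{itemize}

\subsection{A counterexample}

\begin{prop}\label{prop:counter}
Run the original algorithm with $q=12/13$, exact measurements $S_n(i,j)=d_{i,j}^2$, and
\[
Z=\begin{pmatrix}1&0\\-1&0\\0&3\\0&-3\end{pmatrix},\qquad
U_0=\begin{pmatrix}1&0\\0&1\\0&0\\0&0\end{pmatrix}.
\]
Then $U_n=U_0$ for all $n$, whatever the step sizes and the broadcasts. Neither column of $U_0$ is an eigenvector of $M$.
\end{prop}

\begin{proof}
Suppose that $U_{n-1}=U_0$. For $i\in\{1,2\}$ we have $U_0(i)U_0(j)^T=\mathbf 1\{i=j\}$ for all $j$. Hence $U_0(i)\Lambda_n(i)=Y_n(i)$ by~\eqref{eq:Lambda}, and row $i$ does not move.

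For $i\in\{3,4\}$ the increment is $\gamma_nY_n(i)$. Only an index $j\in\{1,2\}$ with $w_n(i,j)\ne0$ can contribute to~\eqref{eq:Y}. For such an index, $a_i=14$, $a_j=6$, $d_{i,j}^2=10$ and
\[
\delta_n(i)=\frac{14}4+\frac{6}{q}=10 .
\]
Thus $\widehat M_n(i,j)=\frac12(14+6-10-10)=0$, and row $i$ does not move either.

Finally, the columns of $MU_0$ are $\pm(1,-1,0,0)^T$.
\end{proof}

Here $M$ has eigenvalues $18,2,0,0$ and the iterates stay in a one-point set. With $\gamma_n=1/n$, every hypothesis of Theorem~4 of~\cite{mb} holds and its conclusion fails.

\subsection{Preliminaries: unbiased estimates}

Let $\cF_n$ be generated by the initial values and all the variables drawn up to time $n$. Define $\xi_n$ and $\zeta_n(i)$ by
\begin{equation}\label{eq:SA}
U_n=U_{n-1}+\gamma_n\big(h(U_{n-1})+\xi_n\big),\qquad
\Lambda_n(i)=U_{n-1}^TMU_{n-1}+\zeta_n(i).
\end{equation}

\begin{lem}\label{lem:noise}
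Consider the corrected algorithm. Fix $r>0$ and put $\chi_n=\mathbf 1\{\|U_{n-1}\|\le r\}$. Then $(\chi_n\xi_n)$ and $(\chi_n\zeta_n(i))$ are $(\cF_n)$-martingale difference sequences bounded in $L^2$.
\end{lem}

\begin{proof}
Condition on $\cF_{n-1}$. In each of \eqref{eq:delta}--\eqref{eq:Lambda}, the weight has mean one and is independent of the factor it multiplies. Using~\eqref{eq:M}, we find in turn that $\delta_n(i)$, $\widehat M_n$, $Y_n$ and $\Lambda_n(i)$ have conditional means $\delta$, $M$, $MU_{n-1}$ and $U_{n-1}^TMU_{n-1}$. So $\xi_n$ and $\zeta_n(i)$ are conditionally centered. The weights are bounded, so on $\{\chi_n=1\}$ both have norm at most $c_r(1+\|S_n\|)$ for a constant $c_r$.
\end{proof}

\begin{rmk}
The original algorithm is biased for every network, contrary to Lemma~3 of~\cite{mb}. If $w_n''=w_n$, $j\ne i$ and $w_n(i,j)\ne0$, then $\delta_n(i)=\overline S_n(i)/N+\overline S_n(j)/q$. Hence
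\[
\E\big[w_n(i,j)\widehat M_n(i,j)\big]=M(i,j)-\frac12\Big(\frac{a_i}N+\frac{a_j}q-\delta\Big).
\]
Averaged over all pairs $i\ne j$, the last bracket equals $\delta(1/N+1/q-1)>0$.
\end{rmk}

\subsection{Convergence analysis}

From now on, the step sizes are deterministic and satisfy
\begin{equation}\label{eq:steps}
\gamma_n>0,\qquad\sum_n\gamma_n=\infty,\qquad\sum_n\gamma_n^2<\infty .
\end{equation}
We work on the event $\cB=\{\sup_n\|U_n\|<\infty\}$. Under the compactness assumption of~\cite{mb}, it has probability one.

By a \emph{polynomial} we mean a real polynomial in the entries of $U\in\bR^{N\times p}$. Its derivative along $h$ is the polynomial
\[
\dot f=\langle\nabla f,h\rangle .
\]
The dot obeys the product rule and acts entrywise on matrices, so that $\dot U=h$. Let $\cI$ be the ideal generated by the entries of $h$, and $\cI^2$ the ideal generated by the products of two such entries. We say that a matrix belongs to an ideal when all its entries do. Note that $\dot f\in\cI$ for every polynomial $f$. On bounded sets, each element of $\cI$ is $O(\|h\|)$ and each element of $\cI^2$ is $O(\|h\|^2)$.

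\begin{prop}\label{prop:field}
\leavevmode
\begin{enumerate}
\item[(i)] There is a polynomial $V$ such that $\|h\|^2\le-\big(\lambda_p^{-1}+\|U^TMU\|\big)\dot V$.
\item[(ii)] There is an $N\times p$ matrix $\Psi\in\cI$ such that $h-\dot\Psi\in\cI^2$.
\end{enumerate}
\end{prop}

This is proved in \ref{app:field}. Part~(i) will make $\sum_n\gamma_n\|h(U_{n-1})\|^2$ finite. Part~(ii) says that the drift of $U-\Psi(U)$ is $O(\|h\|^2)$, so this variable will converge. \ref{app:main} carries out these two steps and proves the following result.

\begin{thm}\label{thm:main}
Run the corrected algorithm from any initial values, with step sizes satisfying~\eqref{eq:steps}. Almost surely on $\cB$, the following hold.
\begin{enumerate}
\item[(i)] The sequence $U_n$ converges to a matrix $U_\infty$ with $h(U_\infty)=0$. For every node $i$, $L_n(i)$ converges to $L_\infty=U_\infty^TMU_\infty$.
\item[(ii)] Let $R$ be an orthogonal matrix with $R^TL_\infty R=\diag(\mu_1,\dots,\mu_p)$. For each $k$, the $k$th column of $U_nR$ converges to a vector $v_k$ with $Mv_k=\mu_kv_k$. For every node $i$, the $k$th diagonal entry of $R^TL_n(i)R$ converges to $\mu_k$. The vectors $v_k$ with $\mu_k\ne0$ are orthonormal.
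\item[(iii)] If $L_\infty$ is invertible, there is an orthogonal matrix $O$ such that, for every node $i$, the local position estimate $U_n(i)\big(L_n(i)^TL_n(i)\big)^{1/4}$ converges to $z_iO$.
\end{enumerate}
\end{thm}

When $L_\infty$ is diagonal and invertible, part~(ii) with $R=I$ is the conclusion stated in~\cite{mb}. The nodes never need to know $R$: the eigenvalues of $L_n(i)$ tend to the $\mu_k$, and the estimate in~(iii) does not involve $R$.

\begin{rmk}
Removing the bias does not remove the other two obstacles. First, $U_0=0$ gives $U_n=0$ for all $n$, so unit norm can fail when $\mu_k=0$.

Second, replacing $U_0$ by $U_0R$ with $R$ orthogonal replaces every $U_n$ by $U_nR$. Take $p=2$ and $\lambda_1>\lambda_2$. Only eight matrices have the two principal unit eigenvectors as columns, counting signs and order. For a given run, $U_nR$ tends to one of them for at most eight values of $R$. So if $U_0$ is multiplied by an independent uniform rotation, the columns converge to the two principal unit eigenvectors with probability zero.
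\end{rmk}

\section{Conclusion}
\label{sec:concl}

The convergence theorem of~\cite{mb} needs a correction to the algorithm and to the conclusion. With one more broadcast and step sizes satisfying~\eqref{eq:steps}, almost every bounded run converges. After an orthogonal change of basis, its limiting columns are unit eigenvectors or kernel vectors. The convergence of $U_n$ follows by applying one chain rule to $V$, $\|h\|^2$ and $U-\Psi$. Like~\cite{mb}, we do not prove that the iterates are bounded or that the limit spans the principal eigenspace.

\appendix

\section{Proof of Proposition~\ref{prop:field}}
\label{app:field}

Write $P=UU^T$ and $L=U^TMU$. Then $h=(I-P)MU=MU-UL$, and
\begin{equation}\label{eq:Pdot}
\dot P=hU^T+Uh^T=MP+PM-2PMP .
\end{equation}

\emph{Proof of (i).} Let $\Pi$ be the orthogonal projector onto $\ker M$, and set
\[
V=\tr\big[(I-P)M(I-P)M\big]+\|\Pi U\|^2 .
\]
The first term has derivative $-2\tr[\dot PM(I-P)M]=-4\tr(h^TMh)$. Since $\Pi h=-\Pi UL$, we get
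\[
-\dot V=4\|M^{1/2}h\|^2+2\|\Pi UL^{1/2}\|^2 .
\]
The claim follows by comparison with
\[
\|h\|^2=\|(I-\Pi)h\|^2+\|\Pi UL\|^2\le\lambda_p^{-1}\|M^{1/2}h\|^2+\|L\|\,\|\Pi UL^{1/2}\|^2 .
\]

\emph{Proof of (ii).} We must show that the entries of $h$ lie in the vector space
\[
\cJ=\{\dot\psi+\rho:\ \psi\in\cI,\ \rho\in\cI^2\}.
\]
This space is an ideal. Indeed, for $\psi\in\cI$ and any polynomial $g$, we have $g\dot\psi=(g\psi)^{\textstyle\cdot}-\dot g\psi$, with $g\psi\in\cI$ and $\dot g\psi\in\cI^2$.

Write $\equiv$ for entrywise congruence modulo $\cJ$. Congruences may thus be multiplied on either side by polynomial matrices. By the definition of $\cJ$,
\begin{equation}\label{eq:rules}
\dot X\equiv0\quad\text{and}\quad XX'\equiv0\qquad\text{for all matrices }X,X'\in\cI .
\end{equation}

\emph{Step 1: $MP\equiv PM$.} Put $B=(I-2P)M$ and $C=MP-PM$. Then $C=hU^T-Uh^T\in\cI$. Expanding with~\eqref{eq:Pdot} gives
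\begin{align*}
\dot C&=M^2P-PM^2+2PMPM-2MPMP=BC+CB^T,\\
B^2&=M^2-2\dot PM .
\end{align*}
By~\eqref{eq:rules}, the first identity yields $BC\equiv-CB^T$. The second shows that $B^2-M^2$ and its transpose lie in $\cI$. Using~\eqref{eq:rules} again,
\[
M^2C\equiv B^2C\equiv-BCB^T\equiv C(B^T)^2\equiv CM^2 .
\]
Let $(u_j)$ be an orthonormal basis with $Mu_j=\lambda_ju_j$, and put $c_{jk}=u_j^TCu_k$. The last display gives $(\lambda_j^2-\lambda_k^2)c_{jk}\equiv0$. The eigenvalues are nonnegative, so $c_{jk}\equiv0$ whenever $\lambda_j\ne\lambda_k$. If $\lambda_j=\lambda_k$, then $c_{jk}=(\lambda_j-\lambda_k)u_j^TPu_k=0$. Hence $C\equiv0$.

\emph{Step 2: $h\equiv0$.} We may now commute $M$ with $P$, so~\eqref{eq:Pdot} becomes $\dot P\equiv2P(I-P)M$. Since $h,\dot P\in\cI$, the rules~\eqref{eq:rules} give
\begin{align*}
0&\equiv\dot h=(I-P)Mh-\dot PMU\equiv(I-3P)Mh,\\
0&\equiv\dot Ph\equiv2P(I-P)Mh .
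\end{align*}
The identity $(2I-3P)(I-3P)+9P(I-P)=2I$ then shows that $Mh\equiv0$. Finally, the pseudo-inverse $M^+$ is a constant matrix with $M=M^+M^2$, so
\[
h\equiv M(I-P)U=M^+M^2(I-P)U\equiv M^+Mh\equiv0 .
\]
This proves~(ii). \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{lem}[Chain rule]\label{lem:chain}
Under the assumptions of Theorem~\ref{thm:main}, for every polynomial $f$, the sequence
\[
f(U_n)-\sum_{k=1}^n\gamma_k\dot f(U_{k-1})
\]
has a finite limit a.s.\ on $\cB$.
\end{lem}

\begin{proof}
It suffices to work on $\{\sup_n\|U_n\|\le r\}$ for each integer $r$. On this event, the indicators $\chi_n$ of Lemma~\ref{lem:noise} all equal one. Taylor's formula on the ball of radius $r$ and~\eqref{eq:SA} give
\begin{multline*}
f(U_n)-f(U_{n-1})-\gamma_n\dot f(U_{n-1})\\
=\gamma_n\langle\nabla f(U_{n-1}),\chi_n\xi_n\rangle+O\big(\gamma_n^2(1+\|\chi_n\xi_n\|^2)\big).
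\end{multline*}
By Lemma~\ref{lem:noise} and~\eqref{eq:steps}, the first term on the right is the increment of an $L^2$-bounded martingale, so its series converges a.s. The series $\sum_n\gamma_n^2(1+\|\chi_n\xi_n\|^2)$ has finite expectation, so it also converges a.s.
\end{proof}

Everything below holds a.s.\ on $\cB$.

\emph{Convergence of $U_n$.} Apply Lemma~\ref{lem:chain} to $V$. Since $V(U_n)$ is bounded and $\dot V\le0$, the series $\sum_n\gamma_n|\dot V(U_{n-1})|$ is finite. Proposition~\ref{prop:field}(i) then gives
\begin{equation}\label{eq:sum}
\sum_n\gamma_n\|h(U_{n-1})\|^2<\infty .
\end{equation}
By Lemma~\ref{lem:chain} and~\eqref{eq:sum}, $f(U_n)$ converges whenever $\dot f\in\cI^2$. We use this twice.

First take $f=\|h\|^2$, for which $\dot f=2\langle h,\dot h\rangle\in\cI^2$. So $\|h(U_n)\|^2$ converges, and its limit is zero by~\eqref{eq:sum} and $\sum_n\gamma_n=\infty$. As $\Psi\in\cI$, it follows that $\Psi(U_n)\to0$.

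Next take for $f$ the entries of $U-\Psi$, whose derivative is $h-\dot\Psi\in\cI^2$. So $U_n-\Psi(U_n)$ converges. Hence $U_n$ has a limit $U_\infty$, and $h(U_\infty)=0$.

\emph{Convergence of $L_n(i)$.} By Lemma~\ref{lem:noise} and the martingale argument above, $\sum_n\gamma_n\zeta_n(i)$ converges. Its tails $t_n=\sum_{k>n}\gamma_k\zeta_k(i)$ tend to zero. By~\eqref{eq:L} and~\eqref{eq:SA}, the matrix $e_n=L_n(i)+t_n-L_\infty$ satisfies
\[
e_n=(1-\gamma_n)e_{n-1}+\gamma_n\big(U_{n-1}^TMU_{n-1}-L_\infty+t_{n-1}\big),
\]
and the last bracket tends to zero. For each $\varepsilon>0$ and all large $n$, we therefore have
\[
(\|e_n\|-\varepsilon)_+\le(1-\gamma_n)(\|e_{n-1}\|-\varepsilon)_+ .
\]
Since $\sum_n\gamma_n=\infty$, this forces $e_n\to0$, which proves~(i).

\emph{The limit.} Put $W=U_\infty R=(v_1,\dots,v_p)$ and $\Delta=\diag(\mu_1,\dots,\mu_p)$. The equation $h(U_\infty)=0$ reads $MW=W\Delta$, that is, $Mv_k=\mu_kv_k$. Moreover $\Delta=W^TMW=W^TW\Delta$, so $v_j^Tv_k=\mathbf 1\{j=k\}$ whenever $\mu_k\ne0$. Together with~(i), this proves~(ii).

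If $L_\infty$ is invertible, then $v_1,\dots,v_p$ are orthonormal eigenvectors with nonzero eigenvalues. As $M$ has rank $p$, we get $M=W\Delta W^T=U_\infty L_\infty U_\infty^T$. The rows of $U_\infty L_\infty^{1/2}$ and those of $Z$ thus have the same Gram matrix, so $U_\infty L_\infty^{1/2}=ZO$ for some orthogonal $O$. Since $(L_n(i)^TL_n(i))^{1/4}\to L_\infty^{1/2}$, part~(iii) follows. \qed

\end{document}
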